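# Minimax Proxy Causal Learning of Treatment-Conditional Dose-Response Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rate for estimating the surface $f(a,a')=\mathbb E\{Y^{(a)}\mid A=a'\}$ from two proxies of an unobserved confounder, under uniform loss and under pointwise loss at $a\ne a'$. We assume a bounded outcome, a treatment and proxies on unit cubes with bounded joint density, a treatment density bounded below, and Hölder smoothness of the two bridge functions and of the surface. We assume no bound on ill-posedness, no source condition, and no smoothness of the first-stage conditional means.

Let $\tau$ and $\tau'$ be the ratios of dimension to smoothness in $a$ and $a'$, and let $\sigma_h$ and $\sigma_\varphi$ be those of the outcome and treatment bridges in their proxies. The rate is $n^{-1/\Lambda}$, where
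$$
\Lambda=\max\Big\{\tau+\tfrac12\max(4,\sigma_h,\sigma_\varphi),\quad \tau'+2,\quad \tfrac12(\tau'+\sigma_h)\Big\}.
$$
When $\tau'\le\tau$, the entire two-argument surface has the same exponent as the population dose-response curve. The third term describes a regime that the curve does not have. There, an estimator confined to a prespecified, polynomially small set of treatment values is polynomially suboptimal, even at a single point. Our estimator uses stochastic descent–ascent to impute counterfactual outcomes and never fits the two-argument treatment bridge.

## 1 Introduction and related work

A dose-response curve gives the mean outcome if everyone received treatment $a$. Revising an existing practice requires more: one needs to know how the units that currently receive $a'$ would respond to $a$. The treatment-conditional surface $f(a,a')$ answers this question for every pair. Its diagonal is the observed regression, and its average over $a'$ is the population curve. A rule that replaces the natural treatment $A$ by $d(A)$ has value $\mathbb E f(d(A),A)$.

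Proxy causal learning identifies these quantities under unobserved confounding, using a treatment proxy $Z$ and an outcome proxy $W$. Identification goes through an outcome bridge or a treatment bridge, each of which solves an integral equation (Miao et al., 2018; Cui et al., 2024). Sieve and kernel estimators of treatment-conditional responses were given by Deaner (2018), Singh (2020), and Bozkurt et al. (2025). Deaner also showed that the target can be well posed when the bridge is not.

Our starting point is Bozkurt et al. (2026). They learn the whole surface in one fit, using a treatment bridge with two treatment arguments and a doubly robust regression on pairs of units. Their bounds avoid measures of ill-posedness. However, the bounds involve first-stage approximation errors and the complexity of two-argument function classes, and they give a root mean squared error no faster than $n^{-1/4}$. This leaves open how accurately the surface can be estimated and what its second argument costs.

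The closest theory concerns scalar targets and curves. Kallus et al. (2021) need only that both bridges lie in known classes. Their bounds use Rademacher complexities, which for Hölder balls in dimension $d$ are of order $n^{-1/2}$ only above smoothness $d/2$. Bennett et al. (2023) and Ghassami et al. (2025) use source conditions, and Ham et al. (2026) develop debiased inference for the proximal population curve. With observed confounders, higher-order influence functions reach smoothness $d/4$ (Robins et al., 2008; Liu et al., 2017), and Kennedy et al. (2024) obtain minimax rates for heterogeneous effects. One-argument rates for two-argument functions also occur in dyadic regression, where an outcome is observed for every pair (Graham et al., 2021).

We make three contributions, all in the Hölder model of Section 2.

1. We find the minimax exponent of the surface and determine exactly when it equals that of the curve. The lower bounds use complete proxies and a confounder with at most three values.
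2. We find a regime in which a rate-optimal estimator of $f(a,a')$ must use units whose treatments lie far outside the usual smoothing windows around $a$ and $a'$.
3. We construct one imputation of $Y^{(a)}$ that is accurate for each reference population admitting a smooth treatment bridge, without seeing that population.

The construction draws on averaged stochastic saddle-point methods (Nemirovski et al., 2009), products of independent sample matrices as unbiased estimates of matrix powers (Kong and Valiant, 2018), and hyperbolic truncation (Robins et al., 2008). The aim of imputing once for many populations is that of Kim et al. (2022), who assume observed confounders.

## 2 Problem setup and target causal functions

We observe $n$ i.i.d. copies of $(Y,A,Z,W)$, with $|Y|\le1$ and with $A,Z,W$ in unit cubes of dimensions $d_A,d_Z,d_W$. Measured covariates can be appended to both $Z$ and $W$.

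The usual causal assumptions are consistency, exchangeability and overlap given a latent $U$, the restrictions $Y\perp Z\mid(U,A)$ and $W\perp(A,Z)\mid U$, and completeness of the proxies for $U$. Under them, an outcome bridge $h$ identifies
$$
f(a,a')=\mathbb E\{h(a,W)\mid A=a'\},\qquad f_{\rm ATE}(a)=\mathbb E\, h(a,W)
$$
(Bozkurt et al., 2026, Theorem 3.1). We take these formulas as the targets. Our upper bounds use only the observed law, and our lower bounds use models satisfying all the causal assumptions.

Fix positive numbers $\gamma,\gamma',s_h,s_\varphi$ and a radius $B$. A function is *$s$-smooth* if its Hölder norm of order $s$ is at most $B$. A function of two arguments is *$(\gamma,s)$-smooth* if it is $\gamma$-smooth in the first and $s$-smooth in the second, for each fixed value of the other.

**Assumption 2.1 (Design).** The density $p_A$ lies in $[1/B,B]$. For every $a$, the conditional densities of $Z$ and of $W$ given $A=a$ are at most $B$.

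Call a law $Q$ for $W$ *transportable* if there is a function $\varphi_Q$ such that $\varphi_Q(b,z)/p_A(b)$ is $(\gamma,s_\varphi)$-smooth and
$$
\mathbb E\{\varphi_Q(b,Z)g(W)\mid A=b\}=\int g\,dQ\qquad\text{for all }b\text{ and all bounded }g. \tag{1}
$$

**Assumption 2.2 (Bridges and smoothness).**

1. There is a $(\gamma,s_h)$-smooth $h$ with $\mathbb E\{Y-h(a,W)\mid A=a,Z\}=0$ for every $a$.
2. For every $a'$, the law of $W$ given $A=a'$ is transportable. We write $\varphi(a,a',z)$ for its bridge.
3. For every $a$, the function $f(a,\cdot)$ is $\gamma'$-smooth.

Part 2 is the treatment-conditional bridge equation of Bozkurt et al. (2026). It requires no smoothness in $a'$. Since $f(a,a')=\mathbb E\{Y\varphi(a,a',Z)\mid A=a\}$, the target does not depend on the choice of bridges.

Let $\mathcal P$ be the set of laws satisfying both assumptions. Let $\mathcal P_+\subset\mathcal P$ also require the joint density of $(Z,W)$ given $A=a$ to be at most $B$. The class $\mathcal P$ allows continuous covariates shared by $Z$ and $W$, whereas $\mathcal P_+$ does not. Define
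$$
\tau=\frac{d_A}{\gamma},\quad \tau'=\frac{d_A}{\gamma'},\quad \sigma_h=\frac{d_W}{s_h},\quad \sigma_\varphi=\frac{d_Z}{s_\varphi},\quad \sigma=\max\{4,\sigma_h,\sigma_\varphi\},
$$
$$
\Lambda_0=\tau+\frac\sigma2,\qquad \Lambda_1=\max\{\Lambda_0,\tau'+2\},\qquad \Lambda=\max\Big\{\Lambda_1,\frac{\tau'+\sigma_h}{2}\Big\}.
$$
Constants in $\lesssim$ depend only on the dimensions, the smoothness indices and $B$. In pointwise lower bounds they may also depend on the point.

## 3 Descent–ascent approach for the treatment-conditional surface

**Notation and sample splitting.** Split the sample into three equal folds. Fix $a$ and an integer $L\ge1$, and set $\varepsilon=2^{-L}$. For $0\le D\le L$, let $\mathcal N_D$ be the treatment cube of side $2^{-D/\gamma}$ whose centre is closest to $a$. Set $N_D=\lceil n2^{-\tau D}/(8B)\rceil$. Each stage uses a prescribed number of the first units of its fold that fall in a given cube. If there are too few, the output is zero.

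**Features.** Fix an integer $q\ge\max\{\gamma,\gamma',s_h,s_\varphi\}$. All polynomial degrees are coordinatewise. On $\mathcal N_D\times[0,1]^{d_W}$, consider the functions that are polynomials of degree at most $q$ in the treatment and piecewise polynomials of degree at most $q$ in $w$, on the dyadic grid of side $2^{-\lceil l/s_h\rceil}$. Let $F_l$ be the vector of tensor Legendre basis functions of this space, orthonormal under the uniform law. Define $G_m$ in the same way for $z$, using $s_\varphi$ and treatment degree $2q$.

**The update.** Given matrices $M_t$, vectors $r_t$, a length $N$ and a tolerance $\delta$, start from $u_0=v_0=0$ and run
$$
u_{t+1}=u_t+\eta M_t^\top v_t,\qquad v_{t+1}=v_t+\eta(r_t-M_tu_t),\qquad \eta=\frac1{N\delta}. \tag{2}
$$
The output is $N^{-1}\sum_{t<N}u_t$. Each step uses one new unit.

**Stage 1: local imputation.** Run (2) with $\delta=\varepsilon$ on $N_L$ units of the first fold in $\mathcal N_L$. For $0\le l,m\le L$, use the blocks
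$$
(M_t)_{ml}=2^{-l-m}G_m(A_t,Z_t)F_l(A_t,W_t)^\top\,\mathbf 1\{l+m\le L\},\qquad (r_t)_m=2^{-m}Y_tG_m(A_t,Z_t).
$$
Call the output $\hat u=(\hat u_l)$. Put $F_l^a(w)=F_l(a,w)$ and $\hat h_a=\sum_l2^{-l}\langle\hat u_l,F^a_l\rangle$.

**Stage 2: variance reduction.** For each $l$, let $D=L-l$. Run (2) with $\delta=2^{-D}$ on $N_D$ units of the second fold in $\mathcal N_D$, using
$$
(M_t)_m=2^{-m}G_m(A_t,Z_t)F_l^a(W_t)^\top\quad(m\le D),\qquad r_t=M_t\hat u_l.
$$
Here $G_m$ is built on $\mathcal N_D$. Call the output $\tilde u_l$, and put $\tilde h_a=\sum_l2^{-l}\langle\tilde u_l,F_l^a\rangle$.

This stage removes noise in directions that transportable populations barely detect. Finer levels use wider treatment cubes, and the finest level uses the whole treatment space.

**Stage 3: response regression.** Take $N'=\lceil n\varepsilon^{\tau'}/(8B)\rceil$ units of the third fold in the cube of side $\varepsilon^{1/\gamma'}$ whose centre is closest to $a'$. Regress $\tilde h_a(W_j)$ on $A_j$ using the orthonormal Legendre polynomials of degree at most $q$. Evaluate the fit at $a'$ and clip it to $[-B,B]$. Return zero if the empirical Gram matrix has an eigenvalue below $1/(2B^2)$.

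## 4 Minimax error analysis

Risk means root mean squared loss. We take $B$ above a constant depending on the dimensions and smoothness indices, and $n$ sufficiently large.

**Theorem 4.1 (Minimax rate of the surface).** For every $a\ne a'$,
$$
n^{-1/\Lambda}\ \lesssim\ \inf_{\hat f}\sup_{P\in\mathcal P_+}\big(\mathbb E|\hat f(a,a')-f(a,a')|^2\big)^{1/2}\ \lesssim\ n^{-1/\Lambda}\log^4n.
$$
The upper bound is uniform over all $(a,a')$. Moreover:

1. Under uniform loss, the same bounds hold with $\log^5n$ in place of $\log^4n$.
2. Under $L^2(P_A\otimes P_A)$ loss, the upper bound holds. The lower bound holds whenever $\Lambda=\max\{\tau+2,\tau'+2,(\tau'+\sigma_h)/2\}$.
3. If $\tau'+\sigma_h/2\le\Lambda$, all these statements hold over $\mathcal P$. This condition is met when $\gamma'\ge\gamma$ or $s_h\ge d_W/4$.
4. If $s_h>d_W/4$ and $s_\varphi>d_Z/4$, the pointwise and $L^2$ rates over both classes have no logarithmic factor. They equal $n^{-\gamma_0/(2\gamma_0+d_A)}$, where $\gamma_0=\min\{\gamma,\gamma'\}$.

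In part 4, a function of $2d_A$ variables is estimated at the regression rate for $d_A$ variables. The next result gives the benchmarks needed to interpret the other regimes.

**Theorem 4.2 (Cost of the reference argument).** The following hold over both $\mathcal P$ and $\mathcal P_+$, up to a factor $\log^4n$.

1. The pointwise minimax rate for $f_{\rm ATE}$ is $n^{-1/\Lambda_0}$.
2. If every $\varphi(a,\cdot,z)$ is also required to be $\gamma'$-smooth, the pointwise minimax rate for $f(a,a')$ at $a\neq a'$ is $n^{-1/\Lambda_1}$.

Over $\mathcal P_+$, the surface and the curve therefore have the same exponent exactly when
$$
\tau'\le\min\{\Lambda_0-2,\ 2\Lambda_0-\sigma_h\}.
$$
This always holds when $\gamma'\ge\gamma$. The term $(\tau'+\sigma_h)/2$ is the price of a treatment bridge that is rough in its reference argument. For example, take $d_A=1$, $\gamma=4$, $\gamma'=1$ and $\sigma_h=\sigma_\varphi=8$. The curve then has rate $n^{-4/17}$, regression on $a'$ has rate $n^{-1/3}$, and the surface has the slower rate $n^{-2/9}$.

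**Proposition 4.3 (Local estimators are suboptimal).** Let $a\ne a'$. Suppose an estimator uses only units whose treatments lie in a deterministic set of volume $v\ge n^{-2}$. Its maximal risk for $f(a,a')$ over $\mathcal P_+$ is at least a constant times $(n^2v)^{-1/(\tau'+\sigma_h)}$.

When $\Lambda=(\tau'+\sigma_h)/2$, any polynomially small $v$ thus loses a power of $n$. This is why Stage 2 widens its cubes. The upper bounds rest on the following guarantee.

**Theorem 4.4 (One imputation for each transportable population).** Suppose $P\in\mathcal P$ and $L^42^{\Lambda_0L}\le n$. For every $a$ and every fixed transportable $Q$,
$$
\mathbb E\Big[\int\{\hat h_a-h(a,\cdot)\}\,dQ\Big]^2\lesssim L^2\varepsilon^2,\qquad
\mathbb E\int\hat h_a^2\,dw\lesssim L^3\varepsilon^{-(\sigma_h/2-2)_+}. \tag{3}
$$
If $P\in\mathcal P_+$, then also
$$
\mathbb E\Big[\int\{\tilde h_a-h(a,\cdot)\}\,dQ\Big]^2\lesssim L^4\varepsilon^2,\qquad
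\mathbb E\int\tilde h_a^2\,dw\lesssim L^5\Big(1+\frac{\varepsilon^{2-\sigma_h}}n\Big). \tag{4}
$$

The imputations need not converge to a bridge. The proof bounds the second-moment matrix of the iterates in norms weaker than the trace, which suffices to control each fixed linear functional.

## 5 Conclusion

For Hölder bridges and a bounded joint density, we have found the pointwise and uniform minimax exponent of the treatment-conditional surface without restricting ill-posedness. The second treatment argument leaves the exponent unchanged when it is at least as smooth as the first. When it is much rougher and the outcome bridge is also rough, a separate regime appears, in which an estimator must borrow information across treatment levels.

**Limitations and future work.** The tuning uses known smoothness indices and radius, and the treatments are Euclidean. We have not optimized the logarithmic factors. The $L^2$ upper bound is not shown to be sharp when $\sigma>4$ and $\Lambda_0$ strictly exceeds the other two terms. The exact exponent over $\mathcal P$ remains open when $\tau'+\sigma_h/2>\Lambda$.

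## Appendix A. Background on the features and the recursion

We analyze an ideal estimator for which each fold continues as an infinite i.i.d. sequence. The units selected in a cube are then i.i.d. from the conditional law on that cube.

Every required count is at least a constant times $\varepsilon^{-2}$. By binomial tail bounds, the ideal and actual estimators differ with probability $O(Le^{-c/\varepsilon^2})=O(\varepsilon^2)$. On that event the actual output is zero and the target is bounded, so the event does not affect our bounds. Expectations over a single unit below are conditional on the relevant cube.

### A.1 Approximation and transport

The vector $F_l$ has dimension $\lesssim2^{\sigma_hl}$. For each treatment value $b$,
$$
|F_l(b,w)|^2\lesssim2^{\sigma_hl},\qquad \int F_l(b,w)F_l(b,w)^\top dw\preceq CI. \tag{5}
$$
The same holds for $G_m$ with $\sigma_\varphi$. Assumption 2.1 and Cauchy–Schwarz give
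$$
\|\mathbb E G_mF_l^\top\|_{\rm op}\lesssim1,\qquad |\mathbb E gF_l|+|\mathbb E gG_m|\lesssim\|g\|_\infty. \tag{6}
$$
These bounds also hold for $F_l^a$.

The orthogonal projection onto the span of $F_l$ is a tensor product of local polynomial projections, each bounded in supremum norm. On $\mathcal N_D$, Taylor's theorem therefore bounds the error of the projection $h_l$ of $h$ by $C(2^{-D}+2^{-l})$. The spaces are nested, so telescoping gives
$$
h_l=\sum_{j\le l}2^{-j}\langle u_j^*,F_j\rangle,\qquad |u_j^*|\lesssim1,\qquad \|h-h_l\|_\infty\lesssim2^{-l}\quad(l\le D). \tag{7}
$$

Let $K$ be the polynomial of degree at most $q$ that reproduces evaluation at $a$, for polynomials of that degree, under the uniform law on $\mathcal N_D$. It is bounded by a constant. For a transportable $Q$, set
$$
\psi(b,z)=K(b)\,\frac{P_A(\mathcal N_D)}{|\mathcal N_D|}\,\frac{\varphi_Q(b,z)}{p_A(b)}.
$$
If $g(b,w)$ is bounded and is a polynomial of degree at most $q$ in $b$, then (1) gives
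$$
\mathbb E\{\psi(A,Z)g(A,W)\}=\int g(a,w)\,dQ(w). \tag{8}
$$
Approximating $\varphi_Q/p_A$ as above and multiplying by the remaining factors gives
$$
\psi_m=\sum_{j\le m}2^{-j}\langle v_j^*,G_j\rangle,\qquad |v_j^*|\lesssim1,\qquad \|\psi-\psi_m\|_\infty\lesssim2^{-m}\quad(m\le D). \tag{9}
$$

### A.2 Second moments of a skew-symmetric recursion

Let $\|\cdot\|_\star$ be a unitarily invariant matrix norm with $\|S\|_{\rm op}\le2\|S\|_\star$ and $\|xx^\top\|_\star\le|x|^2$. Such a norm is monotone on positive semidefinite matrices and satisfies $\|TST^\top\|_\star\le\|T\|_{\rm op}^2\|S\|_\star$. For a random vector $x$, write $[x]=\|\mathbb E xx^\top\|_\star$.

**Lemma A.1.** Let $(J_t,c_t)$ be bounded and i.i.d., with means $(J,c)$ and with $J_t$ skew-symmetric. Let $x_0$ be square-integrable and independent of them. Set
$$
x_{t+1}=x_t+\eta(J_tx_t+c_t),\qquad \eta=\frac1{N\delta},\qquad \bar x=\frac1N\sum_{t<N}x_t.
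$$
Suppose that
$$
\|J\|_{\rm op}^2\le\kappa,\qquad [c_t]\le\kappa,\qquad \|\mathbb E J_tSJ_t^\top\|_\star\le\kappa\|S\|_\star\quad\text{for all }S\succeq0,
$$
and that $\theta:=\kappa/(N\delta^2)\lesssim1$. Put $R^2=1+[x_0]+|c|^2/\delta^2$. Then, for every fixed $y$,
$$
[\bar x]\lesssim R^2,\qquad [\bar x-\mathbb E(\bar x\mid x_0)]\lesssim\theta R^2,\qquad \mathbb E\langle y,J\bar x\rangle^2\lesssim\delta^2R^2|y|^2.
$$

*Proof.* Let $T=I+\eta J$. Skew-symmetry gives $T^\top T=I+\eta^2J^\top J$, so $\|T^t\|_{\rm op}^2\le e^\theta$ for $t\le N$. Define the martingale differences $\xi_t=(J_t-J)x_t+c_t-c$. Then $x_t=m_t+z_t$, where
$$
m_t=\mathbb E(x_t\mid x_0)=T^tx_0+\eta\sum_{j<t}T^jc,\qquad z_t=\eta\sum_{j<t}T^{t-1-j}\xi_j.
$$
We have $[m_t]\lesssim R^2$. With $S_t=\mathbb E x_tx_t^\top$, independence of $x_t$ and $(J_t,c_t)$ gives
$$
\mathbb E\xi_t\xi_t^\top\preceq2\,\mathbb E J_tS_tJ_t^\top+2\,\mathbb E c_tc_t^\top.
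$$
Hence $[\xi_t]\le2\kappa([x_t]+1)$. Martingale cross terms vanish, so
$$
[z_t]\lesssim\frac\theta N\sum_{j<t}([x_j]+1),\qquad [x_t]\le[m_t]+[z_t].
$$
The discrete Gronwall inequality yields $[x_t]\lesssim R^2$ and $[z_t]\lesssim\theta R^2$ for $t\le N$. Jensen's inequality transfers both bounds to time averages.

Summing the recursion gives
$$
J\bar x=\delta(x_N-x_0)-c-\frac1N\sum_{t<N}\xi_t.
$$
In direction $y$, the first two terms have second moment $\lesssim\delta^2R^2|y|^2$. The last has second moment $\lesssim\kappa R^2|y|^2/N$, and $\kappa/N=\theta\delta^2$. ∎

**Lemma A.2 (Frobenius norm).** Let $X=\sum_iw_i\,g_if_i^\top$, where the $w_i$ are constants and the random vectors may be dependent. Suppose $|f_i|^2\le k_i$, $|g_i|^2\le k_i'$, and $\mathbb E f_if_i^\top,\ \mathbb E g_ig_i^\top\preceq CI$. Then, for $S\succeq0$,
$$
\|\mathbb E XSX^\top\|_F\lesssim\Big(\sum_i|w_i|(k_ik_i')^{1/4}\Big)^2\|S\|_F.
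$$

*Proof.* We have $\mathbb E(f_i^\top Sf_i)^2\le k_i\,\mathbb E|Sf_i|^2\lesssim k_i\|S\|_F^2$. For $H\succeq0$, Cauchy–Schwarz therefore gives
$$
\mathbb E(f_i^\top Sf_i)(g_i^\top Hg_i)\lesssim(k_ik_i')^{1/2}\|S\|_F\|H\|_F.
$$
The map $X\mapsto\{\mathbb E\operatorname{tr}(HXSX^\top)\}^{1/2}$ is a seminorm. Apply its triangle inequality and take $H=\mathbb E XSX^\top$. ∎

## Appendix B. Imputation error: proof of Theorem 4.4

### B.1 Stage 1

Use (7) and (9) with $D=L$, and set $x_t=(u_t-u^*,v_t)$. The update has the form of Lemma A.1 with
$$
J_t=\begin{pmatrix}0&M_t^\top\\-M_t&0\end{pmatrix},\qquad c_t=(0,\ r_t-M_tu^*).
$$
The $m$th nonzero block of $c_t$ is $2^{-m}G_m(Y-h_{L-m})$. The outcome-bridge equation, (6) and (7) bound the norm of its mean by $C\varepsilon$. Thus $|c|^2\lesssim L\varepsilon^2$. Since $|u^*|^2\lesssim L$, we obtain $R^2\lesssim L$. Also $\|J\|_{\rm op}\lesssim1$ by (6).

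Take $\|\cdot\|_\star=\|\cdot\|_F$. Lemma A.2 permits the choice
$$
\kappa=C\Big(\sum_{l+m\le L}2^{-l-m}2^{(\sigma_hl+\sigma_\varphi m)/4}\Big)^2\lesssim L^4\varepsilon^{2-\sigma/2}. \tag{10}
$$
The same lemma, with the bounded scalar residuals as the $f_i$, gives $[c_t]\le\kappa$. Moreover, $\theta\lesssim L^42^{\Lambda_0L}/n\lesssim1$. Lemma A.1 therefore applies. In particular, $\Sigma:=\mathbb E\hat u\hat u^\top$ satisfies
$$
\|\Sigma\|_F\lesssim L,\qquad \mathbb E|\hat u_l|^2\lesssim L\,2^{\sigma_hl/2}. \tag{11}
$$
The second bound uses $\operatorname{tr}S\le\sqrt{\dim S}\,\|S\|_F$. Summing over $l$ with (5) and Minkowski's inequality proves the second bound in (3).

Let $M=\mathbb E M_t$. By (6), (8) and (9),
$$
2^{-l}\int F_l^a\,dQ=(M^\top v^*)_l+e_l,\qquad e_l=2^{-l}\,\mathbb E\{(\psi-\psi_{L-l})F_l\},\qquad |e_l|\lesssim\varepsilon.
$$
Consequently,
$$
\int\{\hat h_a-h_L(a,\cdot)\}\,dQ=\langle v^*,M(\hat u-u^*)\rangle+\langle e,\hat u-u^*\rangle.
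$$
The first term is $-\langle(0,v^*),J\bar x\rangle$. Since $|v^*|^2\lesssim L$ and $|e|^2\lesssim L\varepsilon^2$, Lemma A.1 bounds the second moments of both terms by $CL^2\varepsilon^2$. Finally, $\|h-h_L\|_\infty\lesssim\varepsilon$. This proves (3).

### B.2 The leading eigenvalues of the Stage 1 second moment

Assume now that $P\in\mathcal P_+$. Let $\|S\|_{(k)}$ be the sum of the $k$ largest singular values of $S$. For $0\le j\le L$, define
$$
k_j=\lceil2^{\sigma j}\rceil,\qquad \Theta_j=1+2^{(\sigma-4)(j-L/2)},\qquad \|S\|_\star=\max_{0\le j\le L}\frac{\|S\|_{(k_j)}}{4^j\Theta_j}.
$$
This norm meets the requirements of Appendix A.2, because $k_0=1$ and $1\le\Theta_0\le2$. Each level-$m$ block has dimension $\lesssim k_m$. For $S\succeq0$, the corresponding diagonal block therefore has trace $\lesssim4^m\Theta_m\|S\|_\star$.

Fix a vector $y$, and let $y_l$ collect its two level-$l$ blocks. View the features as vectors in the full space by padding with zeros. Then $J_t^\top y$ is a sum of $O(L^2)$ terms of the form $\pm2^{-l-m}\langle y,F_l\rangle G_m$ with $l+m\le L$, and of the same terms with $F$ and $G$ exchanged. The bound on the joint density lets us integrate separately in $z$ and $w$. By (5),
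$$
\mathbb E\{\langle y,F_l\rangle^2\,G_m^\top SG_m\}\lesssim|y_l|^2\,4^m\Theta_m\|S\|_\star.
$$
Let $\Delta$ be the diagonal matrix with entry $\lambda_l=4^{-l}\Theta_{L-l}$ on level $l$. Since $\Theta_j$ is nondecreasing, Cauchy–Schwarz over the terms gives
$$
\mathbb E J_tSJ_t^\top\preceq CL^3\|S\|_\star\,\Delta.
$$
Boundedness of the residuals similarly gives $\mathbb E c_tc_t^\top\preceq CL\Delta$.

The $\lambda_l$ are decreasing, and the definition of $\Theta$ gives the identity
$$
2^{\sigma l}\lambda_l=2^{(\sigma-4)L/2}\,4^l\Theta_l.
$$
Hence
$$
\|\Delta\|_{(k_j)}\lesssim\sum_{l\le j}2^{\sigma l}\lambda_l\lesssim\varepsilon^{2-\sigma/2}\,4^j\Theta_j.
$$
Lemma A.1 thus applies in this norm as well, with $\kappa\lesssim L^3\varepsilon^{2-\sigma/2}$, and gives $\|\Sigma\|_\star\lesssim L$. Since $\Theta_j\le2$ for $j\le L/2$,
$$
\|\Sigma\|_{(k_j)}\lesssim L\,4^j\qquad(j\le L/2). \tag{12}
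$$

### B.3 Stage 2

Fix $l$, and let $D=L-l$ and $\delta=2^{-D}$. From here on, $M_t$ and $M$ denote the Stage 2 matrices and their mean.

Apply Lemma A.1 in the Frobenius norm to $x_t=(u_t-\hat u_l,v_t)$. Here $c_t=0$, and (11) gives $R^2\lesssim L$. Lemma A.2 gives
$$
\kappa\lesssim L^2\,2^{\sigma_hl/2+(\sigma/2-2)D},\qquad \theta_l\lesssim\frac{L^2\,2^{\sigma_hl/2+\Lambda_0D}}n\lesssim1,
$$
where the last step uses $\sigma_h/2\le\Lambda_0$.

**Accuracy.** On $\mathcal N_D$, equations (6), (8) and (9) give $\int F_l^a\,dQ=M^\top v^*+e$, with $|v^*|^2\lesssim L$ and $|e|\lesssim\delta$. As in Stage 1,
$$
\mathbb E\Big\langle\int F_l^a\,dQ,\ \tilde u_l-\hat u_l\Big\rangle^2\lesssim L^2\delta^2.
$$
Since $2^{-l}\delta=\varepsilon$, summing over $l$ by Minkowski's inequality and using (3) proves the first bound in (4).

**Second moment.** We have $\mathbb E(\tilde u_l\mid\hat u_l)=\Pi_l\hat u_l$ for a deterministic matrix $\Pi_l$. The bound on $T^t$ in Lemma A.1 gives $\|\Pi_l\|_{\rm op}\lesssim1$.

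The mean of $u_t$ starts at zero and changes only by vectors in the range of $M^\top$. The rank of $\Pi_l$ is therefore at most that of $M$, which is $\lesssim k_j$ for $j=\min\{l,D\}\le L/2$. By (12),
$$
\mathbb E|\Pi_l\hat u_l|^2\lesssim\|\Sigma\|_{(k_j)}\lesssim L\,4^l.
$$
Lemma A.1 and the trace inequality used in (11) give
$$
\mathbb E|\tilde u_l-\Pi_l\hat u_l|^2\lesssim2^{\sigma_hl/2}\,\theta_lL.
$$
Combining the two bounds,
$$
4^{-l}\,\mathbb E|\tilde u_l|^2\lesssim L+\frac{L^3\,2^{(\sigma_h-2)l+\Lambda_0(L-l)}}n\lesssim L^3\Big(1+\frac{\varepsilon^{2-\sigma_h}}n\Big).
$$
The last step holds because the exponent is affine in $l$ and $2^{\Lambda_0L}\le n$. Summing over $l$ with (5) and Minkowski's inequality proves the second bound in (4). ∎

## Appendix C. From imputation to the response surface

### C.1 Upper bounds in Theorem 4.1

Choose the largest $L$ with $L^42^{\Lambda L}\le n$. Then $L\lesssim\log n$ and $\varepsilon\lesssim(L^4/n)^{1/\Lambda}$.

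The population Gram matrix in Stage 3 is at least $B^{-2}I$. By Hoeffding's inequality, the eigenvalue check fails with probability $O(e^{-cN'})=O(\varepsilon^2)$. Otherwise the estimate before clipping is $\sum_j\omega_j\tilde h_a(W_j)$. The weights depend only on third-fold treatments, reproduce polynomials of degree at most $q$, and satisfy $|\omega_j|\lesssim1/N'$.

Condition on these treatments, and let $Q_j$ be the law of $W$ given $A=A_j$. The error equals
$$
\Big\{\sum_j\omega_jf(a,A_j)-f(a,a')\Big\}
+\sum_j\omega_j\int\{\tilde h_a-h(a,\cdot)\}\,dQ_j
+\sum_j\omega_j\Big\{\tilde h_a(W_j)-\int\tilde h_a\,dQ_j\Big\}.
$$
The first term is $O(\varepsilon)$ by Assumption 2.2(3). The second has root mean square $O(L^2\varepsilon)$, by (4) and Minkowski's inequality. Given $\tilde h_a$, the summands of the third are independent and centred. Its second moment is therefore at most a constant times
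$$
\frac{\mathbb E\int\tilde h_a^2\,dw}{N'}\lesssim L^5\varepsilon^2\Big(\frac{\varepsilon^{-\tau'-2}}n+\frac{\varepsilon^{-\tau'-\sigma_h}}{n^2}\Big)\lesssim L\varepsilon^2. \tag{13}
$$
The risk is thus $O(L^2\varepsilon)=O(n^{-1/\Lambda}\log^4n)$, because $\Lambda\ge2$. The bound is uniform in $(a,a')$, so integration gives the $L^2$ bound.

**Uniform loss.** The surface is $\gamma$-smooth in $a$, being an average of $h(a,w)$, and it is $\gamma'$-smooth in $a'$. Its values on a grid of polynomial size therefore determine it to within $1/n$.

Split the data into $\lceil C\log n\rceil$ groups and take the median of the group estimates at each grid point. Each group estimate is within twice its risk bound with probability at least $3/4$. For large $C$, Hoeffding's inequality and a union bound make all the medians this accurate with probability $1-O(n^{-2})$. Nearest-neighbour extension gives risk $O(n^{-1/\Lambda}\log^5n)$.

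**The class $\mathcal P$.** Omit Stage 2 and use $\hat h_a$. By (3), the variance term in (13) becomes
$$
O\big(L^3\varepsilon^{2-\tau'-\max\{2,\sigma_h/2\}}/n\big).
$$
This is $O(\varepsilon^2)$ when $\tau'+\sigma_h/2\le\Lambda$.

**Removing the logarithms.** Suppose $\sigma_h,\sigma_\varphi<4$. Omit Stage 2, and choose the largest $L$ with $2^{\Lambda L}\le n$. Build the proxy grids using smoothness indices in $(d_W/4,s_h)$ and $(d_Z/4,s_\varphi)$.

For some $\nu>0$, the coefficients in (7) and (9) then have norm $O(2^{-\nu j})$, and the level-$j$ approximation errors are $O(2^{-(1+\nu)j}+\varepsilon)$. The level-$j$ blocks of $c$ and $e$ in Appendix B.1 have norm $O\{\varepsilon(2^{-\nu(L-j)}+2^{-j})\}$. Hence
$$
|u^*|+|v^*|\lesssim1,\qquad |c|+|e|\lesssim\varepsilon.
$$
The sum in (10) is now geometric, so $\kappa,\theta,R\lesssim1$. The two bounds in (3) become $O(\varepsilon^2)$ and $O(1)$, and Stage 3 has risk $O(\varepsilon)$. ∎

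### C.2 Upper bounds in Theorem 4.2

For part 1, choose the largest $L$ with $L^42^{\Lambda_0L}\le n$, and average $\hat h_a(W_j)$ over the third fold. Integrating (3) over $a'$ by Minkowski's inequality bounds the root mean squared error of the conditional mean by $CL\varepsilon$. The remaining variance is $O(L^3\varepsilon^{2-\sigma/2}/n)=O(\varepsilon^2)$.

For part 2, choose $L$ in the same way using $\Lambda_1$. Apply the Stage 3 regression, without clipping, to each term $2^{-l}\langle\hat u_l,F_l^a\rangle$ separately. Use a cube of side $2^{-(L-l)/\gamma'}$ and a proportionate number of units. Sum the fits and clip the sum.

By (1),
$$
\mathbb E\{F_l^a(W)\mid A=b'\}=\mathbb E\{\varphi(a,b',Z)F_l^a(W)\mid A=a\}.
$$
Smoothness of $\varphi$ in $b'$, together with (5), shows that the local polynomial bias of this vector has norm $O(2^{-(L-l)})$. It is independent of $\hat u_l$, and $\|\Sigma\|_{\rm op}\lesssim L$. Its contribution to the root mean squared error is therefore $O(\sqrt L\,\varepsilon)$.

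By (11), the variance at level $l$ is at most a constant times
$$
L\varepsilon^2\,\frac{2^{\sigma_hl/2+(\tau'+2)(L-l)}}n\le L\varepsilon^2.
$$
Summing over $l$ and using (3) gives risk $O(L^{3/2}\varepsilon)$. ∎

## Appendix D. Lower bounds

### D.1 A family of causal models

Let $A$ be uniform. Let $U$ take $m+1$ values, with $m\in\{1,2\}$, and let $1,U_1,\dots,U_m$ be orthonormal functions of $U$ under the uniform law. Take $Y\in\{-1,1\}$. With respect to uniform probability measures, specify the densities
$$
p(u,z\mid a)=1+\sum_iU_i\,x_i(a,z),\qquad p(w,y\mid u,a,z)=1+\sum_iU_i\{s_i(w)+y\mu_i(a)\},
$$
where $\int s_i\,dw=0$. For uniformly small $x_i,s_i,\mu_i$, this is a causal model with strict overlap that obeys both proxy restrictions.

Put $\pi_i(a)=\int x_i(a,z)\,dz$. The observed density and the surface are
$$
p=1+\sum_ix_i(a,z)\{s_i(w)+y\mu_i(a)\},\qquad f(a,a')=\sum_i\mu_i(a)\pi_i(a'). \tag{14}
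$$
The bridge equations hold whenever
$$
\int h\,dw=0,\quad\int hs_i\,dw=\mu_i(a),\qquad \int\varphi\,dz=1,\quad\int\varphi\,x_i(a,\cdot)\,dz=\pi_i(a'). \tag{15}
$$
Both proxies are complete if $1,x_1(a,\cdot),\dots,x_m(a,\cdot)$ are linearly independent for each $a$, and $1,s_1,\dots,s_m$ are linearly independent.

Fix a small constant $\rho>0$, so that all observed densities below lie in $[1/2,2]$. In every construction the functions $s_i/\rho$ are orthonormal, and we take $h=\rho^{-2}\sum_i\mu_is_i$.

Let $e_1,e_2$ be the first two nonconstant orthonormal Legendre polynomials in the first coordinate of a proxy. Fix a smooth function supported in the interior of the unit cube, with squared integral one and orthogonal to polynomials of degree at most two. Divide the proxy space into $k$ equal cubes, place a copy of the same height in each, and multiply the copies by signs $\omega\in\{-1,1\}^k$.

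The resulting function $R_\omega$ is bounded, and $1,e_1,e_2,R_\omega$ are orthonormal. In dimension $d$, its Hölder norm of order $s$ is $O(k^{s/d})$.

**Lemma D.1 (Collisions).** Let $p_{\pm,\omega}=p_0+H_\pm R_\omega\le2$ be densities, where $p_0$ and $H_\pm$ do not depend on $\omega$. Let $\mathcal N\subset\mathcal N'$ be sets of treatments. Suppose that $H_+=H_-$ off $\mathcal N$ and that $H_\pm=0$ off $\mathcal N'$. Then the uniform mixtures over $\omega$ of $p_{+,\omega}^{\otimes n}$ and $p_{-,\omega}^{\otimes n}$ are within total variation distance $4n^2|\mathcal N||\mathcal N'|/k$.

*Proof.* Consider the event that two distinct units, with $A_i\in\mathcal N$ and $A_j\in\mathcal N'$, share a proxy cube. By a union bound, its probability under either mixture is at most the stated quantity.

Off this event, the sign attached to the cube of a unit in $\mathcal N$ appears in no other factor of the likelihood. Averaging over that sign replaces the unit's factor by $p_0$. All remaining factors agree under the two hypotheses, so the two mixture densities coincide there. ∎

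### D.2 Five pairs of hypotheses

Fix $a_0\ne a_0'$. Choose smooth nonnegative functions $\pi_0$ and $\mu_0$ whose Hölder norms of orders $\gamma$ and $\gamma'$ are at most $\rho$. Let $\pi_0$ vanish near $a_0$ and be positive at $a_0'$. Let $\mu_0$ vanish near $a_0'$ and be positive at $a_0$.

Let $\zeta$ be a smooth bump of height $\varepsilon$ and width $\varepsilon^{1/\gamma}$ at $a_0$. Let $\zeta'$ be one of height $\varepsilon$ and width $\varepsilon^{1/\gamma'}$ at $a_0'$. Their Hölder norms of orders $\gamma$ and $\gamma'$, respectively, are bounded. Let $I$ be the indicator of the support of $\zeta$. For small $\varepsilon$,
$$
\zeta\pi_0=0,\qquad \zeta'\mu_0=0,\qquad \zeta I=\zeta.
$$
Write $\chi(a,a')=\{\pi_0(a')-\pi_0(a)\}/\rho$.

To prove a lower bound with exponent $\lambda$, take $\varepsilon=cn^{-1/\lambda}$ with $c$ small. In each pair below, (15) follows from orthonormality, all required Hölder norms are bounded, and the two values of $f(a_0,a_0')$ differ by a constant times $\varepsilon$. By Le Cam's inequality for mixtures (Tsybakov, 2009, Chapter 2), the risk is $\gtrsim\varepsilon$ once the total variation distance is at most $1/2$.

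**Pair I: $\lambda=\tau+2$.** Take $m=1$ and
$$
x_1=\rho e_1+\pi_0,\qquad s_1=\rho e_1,\qquad \mu_1=\pm\zeta,\qquad \varphi=1+\chi e_1.
$$
Then $f=\pm\zeta(a)\pi_0(a')$. The densities differ by $O(\varepsilon)$ on a set of volume $O(\varepsilon^\tau)$. The Kullback–Leibler divergence of the samples is $O(n\varepsilon^{\tau+2})$, which is small, and Pinsker's inequality applies.

**Pair II: $\lambda=\tau'+2$.** Take $m=1$, $\pi_1=\pm\zeta'$, and
$$
x_1=\rho e_1+\pi_1(a)(1+e_2),\qquad s_1=\rho e_1,\qquad \mu_1=\mu_0,\qquad \varphi=1-e_2+\pi_1(a')e_1/\rho.
$$
Because $\int(1-e_2)(1+e_2)=0$, this bridge is valid even though it does not depend on $a$. Here $f=\pm\mu_0(a)\zeta'(a')$, and the divergence is $O(n\varepsilon^{\tau'+2})$.

**Pair III: $\lambda=(\tau'+\sigma_h)/2$.** Keep the formulas for $x_1$ and $\varphi$ from Pair II, but take
$$
\pi_1=\pm\rho\zeta'/\varepsilon,\qquad s_1=\rho R_\omega,\qquad \mu_1=\varepsilon\mu_0,\qquad k\asymp\varepsilon^{-\sigma_h}.
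$$
The bridge $h=\varepsilon\mu_0R_\omega/\rho$ has bounded Hölder norms, and $f=\pm\rho\mu_0(a)\zeta'(a')$. Since $\zeta'\mu_0=0$, equation (14) becomes
$$
p=\{1+\rho\varepsilon\mu_0(a)e_1(z)y\}+\rho x_1(a,z)R_\omega(w).
$$
Apply Lemma D.1 with $\mathcal N=\operatorname{supp}\zeta'$ and with $\mathcal N'$ the whole treatment space. The distance is $O(n^2\varepsilon^{\tau'+\sigma_h})$, which is small.

**Pair IV: $\lambda=\tau+\sigma_h/2$.** Take $m=2$, $k\asymp\varepsilon^{-\sigma_h}$, and
$$
\begin{aligned}
x_1&=\rho e_1+\pi_0,& s_1&=\rho e_1,& \mu_1&=\mp\zeta,\\
x_2&=\rho I(e_1\mp e_2),& s_2&=\rho R_\omega,& \mu_2&=\pm\zeta.
\end{aligned}
$$
Use $\varphi=1+\chi(e_1\pm e_2)$. Then $f=\mp\zeta(a)\pi_0(a')$ and
$$
p=\{1+x_1s_1-\rho\zeta(a)e_2(z)y\}+\rho^2I(a)(e_1\mp e_2)(z)R_\omega(w).
$$
Lemma D.1 with $\mathcal N=\mathcal N'=\operatorname{supp}\zeta$ gives distance $O(n^2\varepsilon^{2\tau+\sigma_h})$.

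**Pair V: $\lambda=\tau+\sigma_\varphi/2$.** Take $m=2$ and $k\asymp\varepsilon^{-\sigma_\varphi}$, now with $R_\omega$ a function of $z$. Set
$$
\begin{aligned}
x_1&=\rho e_1+\pi_0,& s_1&=\rho e_1,& \mu_1&=\mp\rho\zeta,\\
x_2&=\rho(\zeta e_1+IR_\omega),& s_2&=\rho e_2,& \mu_2&=\pm\rho.
\end{aligned}
$$
Use $\varphi=1+\chi\{e_1-\zeta(a)R_\omega\}$. Then $f=\mp\rho\zeta(a)\pi_0(a')$ and
$$
p=\{1+x_1s_1+\rho^2\zeta(a)e_1(z)e_2(w)\}+\rho^2I(a)\{e_2(w)\pm y\}R_\omega(z).
$$
Lemma D.1 gives distance $O(n^2\varepsilon^{2\tau+\sigma_\varphi})$.

Pairs I–III have complete proxies. In Pairs IV and V, replace $I$ by $\max\{I,n^{-2}\}$. This makes $Z$ complete at every treatment level, preserves the bridges and the surface, and changes each sample law by $O(1/n)$ in total variation.

### D.3 Completion of the proofs

All five pairs lie in $\mathcal P_+$, and the largest of their exponents is $\Lambda$. This proves the pointwise and uniform lower bounds in Theorem 4.1.

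For $L^2$ loss, modify Pairs I–III as follows. Replace the single signed bump by disjoint bumps with separate signs, filling a small fixed neighbourhood of $a_0$ in Pair I and of $a_0'$ in Pairs II and III. Changing one sign obeys the same total variation bound as before, and the surface does not depend on $\omega$. The squared $L^2$ separations have disjoint supports and sum to a constant times $\varepsilon^2$. Assouad's lemma (Tsybakov, 2009, Chapter 2) then gives risk $\gtrsim\varepsilon$.

Pairs I, IV and V also separate $f_{\rm ATE}(a_0)$ by a constant times $\varepsilon$, because $\int\pi_0>0$. This proves the lower bound in Theorem 4.2(1). The treatment bridges in Pairs I, II, IV and V are $\gamma'$-smooth in $a'$, which proves the lower bound in Theorem 4.2(2).

For Proposition 4.3, use Pair III. Setting the coefficient of $R_\omega$ to zero outside the permitted set of treatments does not change the law of the estimator. Apply Lemma D.1 with $\mathcal N'$ equal to that set and $\mathcal N=\mathcal N'\cap\operatorname{supp}\zeta'$. The distance is $O(n^2v\,\varepsilon^{\tau'+\sigma_h})$, which is at most $1/2$ for $\varepsilon=c(n^2v)^{-1/(\tau'+\sigma_h)}$ with $c$ small. ∎
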